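\documentclass[10pt,a4paper,oneside,reqno]{amsart}
\usepackage{amsmath,amssymb,amsthm,mathtools}
\usepackage[margin=2.7cm]{geometry}
\usepackage[colorlinks=true]{hyperref}

\newtheorem{Thm}{Theorem}[section]
\newtheorem{Lem}[Thm]{Lemma}
\newtheorem{Cor}[Thm]{Corollary}
\newtheorem{Prop}[Thm]{Proposition}
\newtheorem{As}[Thm]{Assumption}
\newtheorem{Def}[Thm]{Definition}
\newtheorem{Rem}[Thm]{Remark}

\newcommand{\R}{\mathbb{R}}
\newcommand{\A}{\mathcal{A}}
\newcommand{\Let}{\coloneqq}
\newcommand{\basis}{F_{\mathrm b}}
\DeclareMathOperator{\im}{Im}

\title{How Long Can a Time-Varying Disruptive Attack Stay Hidden?}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
Pan, Palensky and Mohajerin Esfahani designed scalar residual generators against constant attacks with values in a polyhedron $\{A\alpha\ge b\}$, and observed that a time-varying multivariate attack can cancel any such residual. We ask what hiding costs when the attack must stay in the polyhedron from its first sample on. For a linear discrete-time plant with unrestricted disturbances, let $M(T)$ be the least peak amplitude of such an attack that leaves no trace in the first $T$ measurements. If all entries of $b$ are positive, we prove that either $M(T)=\infty$ for large $T$, or $M(T)=\Theta(T^{p-1}\rho^{-T})$. The number $\rho\in(0,1]$ and the integer $p\ge1$ are read off from one linear program with a real parameter in $[0,1]$. One attack attains the upper bound for all $T$. One scalar linear residual generator enforces the lower bound, and is therefore as good as any detector up to a constant factor in amplitude. It tolerates a positive alarm threshold whenever $\rho$ is not a zero of the attack signature. Deciding whether $M$ is unbounded is NP-complete, and takes polynomial time for a fixed number of inequalities or of attack coordinates. If $b$ is nonnegative with some zero entries, boundedness remains decidable but the growth law fails: $M(T)$ can be of order $T^{\log_6 2}$.
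\end{abstract}

\maketitle

%===============================================================================
\section{Introduction}\label{sec:intro}
%===============================================================================

An adversary who falsifies the measurements of a power system has two tasks. The false data must be large enough to do harm, and they must look like the response of the grid to some load pattern. The dynamics of the grid can put these tasks in conflict, because each false sample commits the adversary to further false samples. The rate at which this commitment grows determines how long an intrusion of limited size can go unnoticed.

\paragraph*{\bf Literature on dynamic attack detection}
Coordinated injections can pass a static bad data test \cite{LNR}. Pan, Palensky and Mohajerin Esfahani \cite{PPM} showed how to expose them with the polynomial residual generators of \cite{NF,ML}. They call an attack disruptive if its coordinates lie in a polyhedron $\A=\{\alpha: A\alpha\ge b\}$, and they design one scalar filter against all constant disruptive attacks. For the steady-state residual, their design is a linear program with a saddle point. Later optimization-based designs address model mismatch \cite{PPM2}, faults with known frequency content \cite{DPPM}, and bias attacks under stochastic noise \cite{DT}.

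Time-varying attacks are left for future work in \cite{PPM}. Remark~4.5 there notes that one attack channel can be chosen to cancel the effect of the others on a scalar residual. That construction need not keep the attack in $\A$, and it uses an inverse that may be unstable. This leads to our question:
\begin{center}
\em How large must an attack be in order to stay both disruptive and hidden for $T$ samples,\\ and can one scalar residual generator force it to be that large?
\end{center}

\paragraph*{\bf Related work}
Without inequality constraints, undetectable attacks are described by zero dynamics \cite{PDB,TSSJ}. With constraints, worst-case attacks on a given finite window can be computed by linear programming \cite{HV}, which does not reveal how the value depends on the window. Trodden, Maestre and Ishii \cite{TMI} bound the attack strength that forces a constraint violation in terms of a dominant real eigenvalue.

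The role of positive real frequencies in sign-constrained problems is well known. For one input and one output, a real unstable zero on the positive axis forces undershoot \cite{Mid}, and such zeros govern whether an impulse response can be made sign-invariant \cite{DB}. Spectral tests also characterize controllability under conic constraints \cite{KC}. The closest mathematical work is that of Einsiedler, Mouat and Tuncel \cite{EMT}, who reduce the existence of a vector with positive coefficients in a polynomial module to local conditions; see also Dong \cite{Dong}. We borrow their scheme of gluing pointwise solutions and then applying a positivity theorem of P\'olya type, and our boundedness criteria are relatives of their result. Termination of linear-constraint loops over the reals, with a free initial state, was recently shown to be decidable \cite{Loops} and coNP-complete \cite{ZZG}. These algebraic results concern the existence of solutions. We are not aware of an earlier determination of the order of the least amplitude as a function of the horizon, or of a filter that attains it.

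\paragraph*{\bf Our contributions}
Let $M(T)$ be the least peak amplitude of an attack that lies in $\A$ at every sample from its onset and is invisible to every detector for $T$ samples. Items (i)--(iii) assume $b>0$, as in the case study of \cite{PPM}.
\begin{itemize}
\item[(i)] We determine $M(T)$ up to constant factors (Theorem~\ref{thm:main}). Let $\psi(z)$ be the value of the linear program \eqref{eq:lp}, and let $\rho$ be the first point of $[0,1]$ at which $\psi(z)/(1-z)$ is infinite. If $\rho=0$, then $M(T)=\infty$ for large $T$. Otherwise this function has, from the left, a pole of integer order $p$ at $\rho$, and $M(T)$ is of order $T^{p-1}\rho^{-T}$.

\item[(ii)] Both sides have order-optimal strategies that do not depend on $T$: a rational attack and a scalar residual generator. As a function of the attacker's amplitude limit, the optimal detection delay is bounded, logarithmic, an integer root, or infinite (Corollary~\ref{cor:delay}).

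\item[(iii)] Deciding whether $M$ is unbounded is NP-complete. It takes polynomial time if the number of inequalities or of attack coordinates is fixed (Theorem~\ref{thm:np}).

\item[(iv)] For $b\ge0$ we give a decidable criterion for boundedness (Theorem~\ref{thm:sign}). We also show that the law in (i) does not extend to this case (Proposition~\ref{prop:irr}).
\end{itemize}

Section~\ref{sec:prob} states the problem and Section~\ref{sec:detect} the results. Section~\ref{sec:ex} applies them to frequency control and discusses the assumptions. The longer proofs are in the appendix.

\paragraph*{\bf Notation}
Vector inequalities are entrywise, $A_i$ is the $i$-th row of $A$, and multipliers such as $\lambda,\pi$ are row vectors. The forward shift is $q$ and the delay is $z=q^{-1}$. A signal $w$ that vanishes for $k<0$ is identified with the formal series $\sum_k w[k]z^k$, and a rational function without a pole at $0$ with its Taylor series. We write $f(T)\asymp g(T)$ if $f/g$ lies between two positive constants for all $T\ge1$. Constants may depend on the plant and on $\A$.

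%===============================================================================
\section{Problem Statement}\label{sec:prob}
%===============================================================================

\subsection{System model and residual generators}
As in \cite{PPM}, the closed-loop plant is
\begin{equation}\label{eq:ss}
X[k+1]=A_{cl}X[k]+B_d d[k]+B_f f[k],\qquad Y[k]=CX[k]+D_f f[k],
\end{equation}
where the disturbance $d$ is unknown and unrestricted. With $x=[X^\top\ d^\top]^\top$ and $y=Y$, this reads
\begin{equation}\label{eq:dae}
H(q)x+Ly+Ff=0,\qquad
H(q)=\begin{bmatrix}A_{cl}-qI&B_d\\ C&0\end{bmatrix},\quad
L=\begin{bmatrix}0\\-I\end{bmatrix},\quad
F=\begin{bmatrix}B_f\\D_f\end{bmatrix}.
\end{equation}
Our results hold for any polynomial matrix $H$ and constant $L,F$. The attack is $f[k]=\basis\alpha[k]$, where $\basis$ is a given matrix, $\alpha[k]\in\R^{n_\alpha}$, and $\alpha[k]=0$ for $k<0$. In \cite{PPM} the columns of $\basis$ are statically stealthy, that is, $\im(D_f\basis)\subseteq\im C$. We allow this but do not require it.

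A \emph{residual generator} is a polynomial row $N(z)$ with $N(z)H(z^{-1})=0$. Its scalar residual is
\begin{equation}\label{eq:res}
r\Let-N(z)Ly=N(z)F\basis\,\alpha .
\end{equation}
Up to sign, these are the filters of \cite{PPM} with all poles at the origin. They are time-invariant, so they do not use the onset time.

\subsection{Challenge: time-varying disruptive attacks}
Fix a nonempty polyhedron $\A=\{\alpha\in\R^{n_\alpha}:A\alpha\ge b\}$ with $n_b\ge1$ inequalities.

\begin{Def}[Disruptive and hidden attacks]\label{def:att}
An attack is \emph{disruptive} if $\alpha[k]\in\A$ for all $k\ge0$. It is \emph{$T$-hidden}, where $1\le T\le\infty$, if some signal $x$ on $\mathbb Z$ satisfies $H(q)x[k]+F\basis\alpha[k]=0$ for all $k<T$.
\end{Def}

By linearity, an attack on \eqref{eq:ss} is $T$-hidden exactly when the measurements before time $T$ could also have come from the plant without an attack. No detector that is free of false alarms, linear or not, can react to it before time $T$.

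\begin{Def}[Cost of hiding]
For an integer $T\ge1$, with $\inf\emptyset=\infty$, let
\[
M(T)\Let\inf\Big\{\max_{0\le k<T}\|\alpha[k]\|_\infty:\ \alpha\text{ is disruptive and $T$-hidden}\Big\}.
\]
For a residual generator $N$ and a threshold $\theta\ge0$, define $M_{N,\theta}(T)$ in the same way, with ``$T$-hidden'' replaced by ``$|r[k]|\le\theta$ for all $k<T$''.
\end{Def}

\begin{As}[Positive disruption levels]\label{as:pos}
All entries of $b$ are positive.
\end{As}

Each inequality thus demands a minimum amount of harm. The assumption is in force everywhere except in Theorem~\ref{thm:sign} and Proposition~\ref{prop:irr}, and Lemma~\ref{lem:hidden} does not use it.

%===============================================================================
\section{Robust Detection of Time-Varying Attacks}\label{sec:detect}
%===============================================================================

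\subsection{Preliminaries: a parametric linear program}
Let the rows of $B(z)$ be a basis of the free $\R[z]$-module of residual generators. We call $G(z)\Let B(z)F\basis$ the \emph{attack signature}.

\begin{Lem}[Hidden attacks]\label{lem:hidden}
If $\alpha$ is $T$-hidden, then every residual vanishes for $k<T$. In particular, $M_{N,\theta}(T)\le M(T)$. An attack is $\infty$-hidden if and only if $G\alpha=0$.
\end{Lem}
\begin{proof}
For the first claim, apply the causal operator $N(z)$ to the equation in Definition~\ref{def:att}. Conversely, let $G\alpha=0$. The rows of $B$ span the left kernel of $H(z^{-1})$ over $\R(z)$, and hence over the field of formal Laurent series. So $F\basis\alpha$ is in the range of $H(z^{-1})$ over that field, which provides $x$.
\end{proof}

Write the Smith form as $G=V_1\Delta V_2$ with $V_1,V_2$ unimodular. Let $m$ be the rank of $G$ over $\R(z)$, and let $\delta$ be its last nonzero invariant factor ($\delta=1$ if $m=0$). The roots of $\delta$ are the \emph{zeros} of $G$. Let $P$ consist of the first $m$ rows of $V_2$ and $Q$ of the others, and split $V_2^{-1}=[J\ \ K]$ accordingly. Then, for some polynomial matrix $E$,
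\begin{equation}\label{eq:smith}
GK=0,\qquad PK=0,\qquad PJ=I,\qquad QK=I,\qquad JP+KQ=I,\qquad \delta P=EG .
\end{equation}
For every real $z$ we have $\ker P(z)=\im K(z)\subseteq\ker G(z)$, with equality if $\delta(z)\neq0$. Define
\begin{equation}\label{eq:lp}
\psi(z)\Let\min\big\{\|a\|_\infty:\ Aa\ge b,\ P(z)a=0\big\}\in(0,\infty],\qquad 0\le z\le1 .
\end{equation}
When this program is feasible, duality gives
\begin{equation}\label{eq:dual}
\psi(z)=\max\big\{\lambda b:\ \lambda\ge0,\ \|\lambda A-\pi P(z)\|_1\le1\big\}.
\end{equation}
The endpoint $z=1$ corresponds to the steady-state design of \cite[Theorem~4.7]{PPM}. By Farkas' lemma, that design has a positive value for some filter degree exactly when $\A\cap\ker G(1)=\emptyset$. If $\delta(1)\ne0$, this means $\psi(1)=\infty$.

\begin{Lem}[Critical point and exponent]\label{lem:crit}
The minimum
\[
\rho\Let\min\big(\{z\in[0,1]:\psi(z)=\infty\}\cup\{1\}\big)
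\]
exists. If $\rho>0$, there is an integer $e\ge0$ such that $(\rho-z)^e\psi(z)$ has a finite positive limit as $z\uparrow\rho$. Moreover, $e=0$ if and only if $\psi$ is finite on all of $[0,1]$.
\end{Lem}
\begin{proof} See Appendix~\ref{app:crit}. \end{proof}

For $\rho>0$, let $p$ be the order of the pole of $\psi(z)/(1-z)$ at $\rho$ from the left:
\[
p\Let e\quad\text{if }\rho<1,\qquad\qquad p\Let e+1\quad\text{if }\rho=1 .
\]

\begin{Rem}[Redundant measurements]\label{rem:pencil}
Suppose that $C$ has full column rank and $\im(D_f\basis)\subseteq\im C$, as in \cite{PPM}. Let $C^+C=I$, and let the rows of $U$ and $C^\perp$ be bases of the left null spaces of $B_d$ and $C$. Solving $N(z)H(z^{-1})=0$, and dropping the zero rows that $C^\perp$ contributes to $G$, we obtain
\[
B=\begin{bmatrix}zU&U(I-zA_{cl})C^+\\0&C^\perp\end{bmatrix},\qquad
G=U\big((I-zA_{cl})C^+D_f+zB_f\big)\basis .
\]
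Every pencil $G_0+zG_1$ with $G_0$ of full row rank arises in this way. Take $C=D_f=\basis=I$, $B_f=0$, $\im B_d=\ker G_0$ and $G_0A_{cl}=-G_1$.
\end{Rem}

\subsection{The cost of hiding and an order-optimal filter}
Our main result says that $M(T)$ grows as if $\psi(z)/(1-z)$ were its generating function.

\begin{Thm}[Growth law]\label{thm:main}
Let Assumption~\ref{as:pos} hold.
\begin{itemize}
\item[(i)] If $\rho=0$, there are a residual generator, a time $\tau\ge0$ and a threshold $\theta>0$ such that $|r[\tau]|>\theta$ for every disruptive attack. Hence $M(T)=\infty$ for $T>\tau$.
\item[(ii)] If $\rho>0$, then
\[
M(T)\asymp T^{p-1}\rho^{-T}.
\]
The upper bound is attained for all $T$ by one disruptive $\infty$-hidden attack, which is a rational function of $z$.
\item[(iii)] Let $\rho>0$ and $e\ge1$, and let $\kappa\ge0$ be the multiplicity of $\rho$ as a root of $\delta$. There is a residual generator $N$ of degree at most $\deg B+e+\kappa-1$ with
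\[
M_{N,0}(T)\asymp T^{p-1}\rho^{-T}.
\]
If $\kappa=0$, the same holds for $M_{N,\theta}(T)$ with some $\theta>0$.
\end{itemize}
In particular, $M$ is bounded if and only if \eqref{eq:lp} is feasible for every $z\in[0,1]$.
\end{Thm}
\begin{proof} See Appendix~\ref{app:main}. \end{proof}

\begin{Rem}[Equilibrium interpretation]
The attack in (ii) works against all detectors that are free of false alarms. The filter in (iii) works against all attackers, including those who know it and know $T$. Up to a constant factor in amplitude, the operator gains nothing from a bank of filters or from a nonlinear detector, and the attacker gains nothing from knowing the filter or the horizon. This is a time-varying counterpart of the saddle point in \cite[Theorem~4.7]{PPM}.
\end{Rem}

\begin{Cor}[Optimal detection delay]\label{cor:delay}
Under Assumption~\ref{as:pos}, let $D(R)\Let\sup(\{0\}\cup\{T:M(T)\le R\})$ be the time for which an attacker with amplitude limit $R$ can hide. As $R\to\infty$,
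\[
D(R)=\begin{cases}
O(1), & \rho=0,\\[1mm]
\dfrac{\log R-(e-1)\log\log R}{\log(1/\rho)}+O(1), & 0<\rho<1,\\[3mm]
\Theta(R^{1/e}), & \rho=1,\ e\ge1,\\[1mm]
\infty, & \rho=1,\ e=0 .
\end{cases}
\]
In the first three cases, the worst-case delay of the filter of Theorem~\ref{thm:main} obeys the same formula.
\end{Cor}
\begin{proof}
For $\rho=0$ use Theorem~\ref{thm:main}(i). Otherwise invert $\log M(T)=T\log(1/\rho)+(p-1)\log T+O(1)$, and do the same for $M_{N,\theta}$.
\end{proof}

All values $\rho\in(0,1]$ and $e\ge1$ occur. Take $\A=\{\alpha_1\ge1\}$ and the pencil with rows $(1-z/\rho)\alpha_{i+1}-\alpha_i$ for $1\le i\le e$. Then $\psi(z)=(1-z/\rho)^{-e}$ on $[0,\rho)$. More generally, a single inequality requires no linear programming.

\begin{Cor}[One inequality]\label{cor:half}
Let $n_b=1$ and $b>0$, and let $g$ be the greatest common divisor of the entries of $AK$, with $g=0$ if there is no nonzero entry. Then $\rho$ is the least root of $(1-z)g(z)$ in $[0,1]$. If $\rho>0$, then $p$ is its multiplicity.
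\end{Cor}
\begin{proof}
Since $QK=I$, the norms of $u$ and $K(z)u$ are comparable uniformly on $[0,1]$. So $1/\psi(z)$ is comparable to $\|AK(z)\|_1$, and hence to $|g(z)|$.
\end{proof}

\subsection{Complexity of the detectability test}
The steady-state test of \cite{PPM} is one linear program. Sweeping the interval $[0,1]$ is harder in general.

\begin{Thm}[Complexity]\label{thm:np}
Given a plant \eqref{eq:ss}, a matrix $\basis$ and a polyhedron $\A$ with rational data and $b>0$, it is NP-complete to decide whether $M$ is unbounded. Hardness holds even for $C=D_f=\basis=I$ and $B_f=0$. For fixed $n_b$ or fixed $n_\alpha$, the problem is solvable in polynomial time.
\end{Thm}
\begin{proof} See Appendix~\ref{app:np}. \end{proof}

\subsection{Pure sign constraints}
We now allow zero entries in $b$. For $Z\subseteq\{i:b_i=0\}$, let $K_Z$ and $Q_Z$ be the matrices $K$ and $Q$ obtained after appending the rows $A_i$, $i\in Z$, to $G$.

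\begin{Thm}[Boundedness for $b\ge0$]\label{thm:sign}
Let $b\ge0$ and $b\ne0$. The following are equivalent.
\begin{itemize}
\item[(a)] $M$ is bounded.
\item[(b)] There is a bounded disruptive $\infty$-hidden attack.
\item[(c)] There are $Z\subseteq\{i:b_i=0\}$ and $R>0$ such that, for every $z\in(0,1)$, some vector $u$ satisfies
\begin{equation}\label{eq:sign}
\|u\|_\infty\le R,\qquad A_iK_Z(z)u>\max\{b_i,\ (2z-1)(1-z)\}\quad\text{for all } i\notin Z .
\end{equation}
\end{itemize}
For rational data these conditions are decidable.
\end{Thm}

\begin{Prop}[An irrational exponent]\label{prop:irr}
There is a plant \eqref{eq:ss} with rational data and $n_\alpha=7$ for which the set $\A=\{\alpha_1\ge1,\ \alpha_2\ge0,\ \alpha_3\ge0\}$ gives $M(T)\asymp T^{\log_62}$.
\end{Prop}
\begin{proof}[Proofs] See Appendices~\ref{app:sign} and~\ref{app:irr}. \end{proof}

%===============================================================================
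\section{Application to Frequency Control}\label{sec:ex}
%===============================================================================

\subsection{Tie-line attacks in the three-area system}
In the case study of \cite{PPM}, $n_b=1$, only tie-line measurements are corrupted, and $D_f\basis$ is injective. Suppose that the three frequency rows of $B_d$ form an invertible matrix. This holds for all sufficiently small sampling periods $T_s$, since that matrix is $-T_s\operatorname{diag}(1/(2H_i))+O(T_s^2)$, where $H_i$ are the inertia constants.

Let $G(0)a=0$. By Remark~\ref{rem:pencil}, the vector $\xi=C^+D_f\basis a$ lies in $\im B_d$. Its frequency entries vanish, because $C\xi=D_f\basis a$ and the frequency sensors are intact. Hence $\xi=0$ and $a=0$. So $G(0)$ is injective, $\rho=0$, and $A=\pi G(0)$ for some $\pi$. The first-order filter $N=\pi B$ gives $r[0]=A\alpha[0]\ge b$. Thus no time-varying attack that is disruptive in the sense of Definition~\ref{def:att} bypasses it.

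\subsection{Steam and hydro units}
Consider one generating unit with a known setpoint and droop $S$. Its power and frequency readings carry the errors $\alpha_1$ and $\alpha_2$. Since the load is unknown, we treat the true frequency as a free signal, so the only check is the turbine equation. If the turbine has the transfer function $\eta_2(z)/\eta_1(z)$ in lowest terms, then
\[
G=[\,\eta_1\ \ \eta_2/S\,],\qquad K=[\,-\eta_2/S\ \ \eta_1\,]^\top .
\]
We discretize the steam model $1/(1+T_{ch}s)$ of \cite{PPM} and the classical hydro model $(1-T_ws)/(1+T_ws/2)$ of \cite{Kun} by the forward Euler rule. Corollary~\ref{cor:half} gives the following behavior of $M(T)$.
\[
\begin{array}{l|cc|cc}
&\eta_1&\eta_2&\A=\{\alpha_1\ge b\}&\A=\{\alpha_2\ge b\}\\\hline
\text{steam}&T_sz+T_{ch}(1-z)&T_sz&\text{eventually infinite}&\text{bounded}\\
\text{hydro}&T_sz+\tfrac12T_w(1-z)&T_sz-T_w(1-z)&\Theta\big((1+T_s/T_w)^T\big)&\text{bounded}
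\end{array}
\]
In all four cases $\psi(1)<\infty$, so the steady-state test does not distinguish them. For the power reading of the hydro unit, \eqref{eq:lp} is infeasible only at $z=T_w/(T_w+T_s)$. That single point forces exponential growth.

\subsection{Further discussions}

\subsubsection*{Noise}
Let $\theta>0$ be as in Theorem~\ref{thm:main}, and suppose that noise changes the residual by at most $\theta/2$. Raising an alarm when the measured residual exceeds $\theta/2$ in magnitude then gives no false alarms, and it keeps the delay guarantees of Corollary~\ref{cor:delay}.

The condition $\kappa=0$ cannot simply be dropped. Take $\A=\{\alpha_1\ge1\}$ and the pencil with rows $(1-z)\alpha_2-\alpha_3$ and $(1-z)(\alpha_1-\alpha_3)$. Then $K=[1-z\ \ 1\ \ 1-z]^\top$ and $M(T)\asymp T$. For $0<\epsilon<1$, the attack $\alpha_1[k]=1$, $\alpha_3[k]=(1-\epsilon)^k$, $\alpha_2=\alpha_3/(1-z)$ is bounded and has $\|(G\alpha)[k]\|_\infty\le\epsilon$. So $M_{N,\theta}$ is bounded for every $N$ and every $\theta>0$.

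\subsubsection*{Weaker notions of disruption}
Theorem~\ref{thm:main} is unchanged if only the running means $\frac1{k+1}\sum_{j\le k}\alpha[j]$ must lie in $\A$, because the proofs of the lower bounds use nothing more.

An unconstrained preparation phase does change the answer. A bounded $\infty$-hidden attack with $\alpha[k]\in\A$ for all \emph{large} $k$ exists if and only if $\psi(1)<\infty$. Indeed, if $K(1)u\in\A$, then $Ku/(1-z)$ is such an attack. Conversely, for any such attack, the limit points of $(1-z)\alpha(z)$ as $z\uparrow1$ lie in $\A\cap\ker P(1)$. The points $z<1$ therefore account for the cost of being disruptive from the start.

%===============================================================================
\section{Conclusion}
%===============================================================================

For positive disruption levels, one parametric linear program determines the order of the amplitude needed to hide a time-varying attack. Its primal solution near the critical point yields an order-optimal attack, and its dual solution yields an order-optimal scalar filter. We have not determined the constant factors. We also leave open which growth rates occur under pure sign constraints, and we have not treated general polyhedra with negative entries in $b$, or non-polyhedral sets.

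%===============================================================================
\appendix
\section{Technical Proofs}
%===============================================================================

\subsection{Two auxiliary lemmas}
We say that a property holds \emph{just left} of $z_0$ if it holds on $(z_0-\epsilon,z_0)$ for some $\epsilon>0$, and similarly \emph{just right}.

\begin{Lem}[Rational solutions]\label{lem:germ}
Consider finitely many weak or strict linear inequalities with coefficients in $\R(z)$. If the system is solvable for every real $z$ just left of $z_0$, then some vector of rational functions solves it just left of $z_0$. The same holds on the right.
\end{Lem}
\begin{proof}
The sign just left of $z_0$ makes $\R(z)$ an ordered field. Fourier--Motzkin elimination \cite{Sch} is valid over any ordered field, and it inspects the signs of finitely many elements. These signs are constant just left of $z_0$. So the elimination over $\R(z)$ specializes to the elimination over $\R$ at each such $z$, with the same verdict. The system therefore has a solution over $\R(z)$, and its finitely many inequalities hold just left of $z_0$.
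\end{proof}

The next lemma turns pointwise positivity into positivity of coefficients. It follows the scheme of \cite{EMT}, and it also preserves prescribed orders of vanishing at the two endpoints. We use P\'olya's theorem \cite[Theorem~56]{HLP} in this form: if a real polynomial $g$ is positive on $[0,\infty)$, then $(1+z)^ng$ has nonnegative coefficients for all large $n$.

\begin{Lem}[Gluing with prescribed orders]\label{lem:glue}
Let $\Gamma(z)$ be a polynomial matrix, $\rho>0$ and $\sigma=1-z/\rho$. Suppose that $\Gamma(z)u>0$ is solvable for each $z\in(0,\rho)$. Let $v_0$ and $v_\rho$ be rational vectors, regular at $0$ and at $\rho$ respectively, with $\Gamma v_0>0$ just right of $0$ and $\Gamma v_\rho>0$ just left of $\rho$. Let $o_i$ be the order of vanishing of $\Gamma_iv_0$ at $0$, and $e_i$ that of $\Gamma_iv_\rho$ at $\rho$. Then there is a rational vector $v$, whose finite poles are all real and larger than $\rho$, such that
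\[
\Gamma_iv=z^{o_i}\sigma^{e_i}h_i\quad\text{for all }i,
\]
where each $h_i$ has nonnegative Taylor coefficients and $h_i(0)>0$.
\end{Lem}
\begin{proof}
Fix an integer $\ell$ larger than all $o_i$ and $e_i$. Hermite interpolation gives a polynomial vector $\bar v$ with $\bar v-v_0=O(z^\ell)$ at $0$ and $\bar v-v_\rho=O(\sigma^\ell)$ at $\rho$. Each $\Gamma_i\bar v/(z^{o_i}\sigma^{e_i})$ is then a polynomial that is positive at $0$ and at $\rho$. So $\bar v$ solves $\Gamma u>0$ just right of $0$ and just left of $\rho$.

Every point of $(0,\rho)$ has a neighborhood on which a constant vector solves $\Gamma u>0$, and the solution sets are convex. A partition of unity thus gives a continuous $\tilde v$ on $[0,\rho]$ that equals $\bar v$ near both endpoints and satisfies $\Gamma\tilde v>0$ on $(0,\rho)$. Write $\tilde v=\bar v+(z\sigma)^\ell w$, with $w$ continuous on $[0,\rho]$. The functions
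\[
g_i\Let\frac{\Gamma_i\bar v}{z^{o_i}\sigma^{e_i}}+z^{\ell-o_i}\sigma^{\ell-e_i}\,\Gamma_iw
\]
are continuous and positive on the closed interval $[0,\rho]$. By the Weierstrass theorem, we may replace $w$ by a polynomial vector and keep them positive there. Now $\tilde v=\bar v+(z\sigma)^\ell w$ and the $g_i$ are polynomial, and $\Gamma_i\tilde v=z^{o_i}\sigma^{e_i}g_i$.

Let $\phi_i=\prod_\zeta(1-z/\zeta)$, where $\zeta$ runs over the positive real roots of $g_i$ with multiplicity. All these roots exceed $\rho$. The series $1/\phi_i$ has nonnegative coefficients, and the polynomial $g_i/\phi_i$ is positive on $[0,\infty)$. Choose $n$ such that every $(1+z)^ng_i/\phi_i$ has nonnegative coefficients. Then $v=(1+z)^n\tilde v/\prod_j\phi_j$ has the required properties.
\end{proof}

\subsection{Proof of Lemma~\ref{lem:crit}}\label{app:crit}
If $K(z_0)u$ is feasible for \eqref{eq:lp} at $z_0$, then $2K(z)u$ is feasible for all nearby $z$, because $b>0$. So the set where $\psi$ is finite is open in $[0,1]$, and $\psi$ is locally bounded on it. In particular, the minimum defining $\rho$ exists.

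Let $\rho>0$. Apply Lemma~\ref{lem:germ} to the constraints of \eqref{eq:lp} and \eqref{eq:dual} together with $\|a\|_\infty\le\lambda b$. This gives rational vectors $a,\lambda,\pi$ such that, just left of $\rho$,
\begin{equation}\label{eq:germs}
Aa\ge b,\qquad Pa=0,\qquad \lambda\ge0,\qquad\|\lambda A-\pi P\|_1\le1,\qquad\|a\|_\infty=\lambda b=\psi .
\end{equation}
Thus $\psi$ agrees there with a rational function. It is bounded away from zero, since $\A$ is closed and $0\notin\A$. This gives the integer $e\ge0$.

If $e=0$, then $a$ is regular at $\rho$ and $a(\rho)$ is feasible at $\rho$. Hence $\rho=1$ and $\psi$ is finite on $[0,1]$. The converse follows from local boundedness. \qed

\subsection{Proof of Theorem~\ref{thm:main}}\label{app:main}

\subsubsection*{The case $\rho=0$}
Farkas' lemma gives constant rows $\lambda\ge0$ and $\pi$ with $\lambda b=1$ and $\lambda A=\pi P(0)$. Put $N=\pi EB$. By \eqref{eq:res} and \eqref{eq:smith}, $r=\delta\,\pi P\alpha$. If $\delta[\tau]$ is the first nonzero coefficient of $\delta$, then
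\[
|r[\tau]|=|\delta[\tau]|\,\lambda A\alpha[0]\ge|\delta[\tau]|
\]
for every disruptive attack. With Lemma~\ref{lem:hidden}, this proves (i).

From now on $\rho>0$, $\sigma=1-z/\rho$, and $a,\lambda,\pi$ are as in \eqref{eq:germs}.

\subsubsection*{The attack}
We apply Lemma~\ref{lem:glue} to $\Gamma=AK$. The system $\Gamma(z)u>0$ is solvable on $[0,\rho)$ by the definition of $\rho$. Let $v_0$ be a constant solution at $z=0$, so that all $o_i=0$. Let $v_\rho=\sigma^eQa$, which is regular at $\rho$. Since $Pa=0$, \eqref{eq:smith} gives $KQa=a$. Hence $\Gamma v_\rho\ge\sigma^eb$ just left of $\rho$, and all $e_i\le e$. With $v$ from the lemma and $c>0$, set
\[
\alpha\Let\frac{c\,Kv}{\sigma^e(1-z)},\qquad\text{so that}\qquad A_i\alpha=\frac{c\,h_i}{\sigma^{e-e_i}(1-z)} .
\]
The series $h_i/\sigma^{e-e_i}$ has nonnegative coefficients and constant term $h_i(0)$. So $A_i\alpha[k]\ge c\,h_i(0)$ for all $k\ge0$, and $\alpha$ is disruptive for large $c$. It is $\infty$-hidden because $GK=0$.

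The pole of $\alpha$ at $\rho$ has order at most $p$, and all other poles have larger modulus. Partial fractions give $\|\alpha[k]\|_\infty=O((k+1)^{p-1}\rho^{-k})$. This is the upper bound in (ii) and, by Lemma~\ref{lem:hidden}, in (iii).

If $e=0$, then $\rho=p=1$, and the lower bound in (ii) follows from $0\notin\A$. It remains to prove the lower bound in (iii), which implies the one in (ii) for $e\ge1$.

\subsubsection*{The filter}
By \eqref{eq:germs}, the row $w\Let\lambda A-\pi P$ is regular at $\rho$. Just left of $\rho$ we have $0\le\lambda_i\le\psi/b_i$, so $\lambda$ has a pole of order at most $e$ at $\rho$. The same holds for $\pi=(\lambda A-w)J$. Let $\Lambda^0$ and $\Pi$ be the principal parts at $\rho$ of $\lambda$ and of $\pi E/\delta$. Then $\sigma^{e+\kappa}\Pi$ is a polynomial row of degree at most $e+\kappa-1$, and
\[
N\Let\sigma^{e+\kappa}\,\Pi B
\]
is a residual generator of the stated degree. Its residual is $r=\sigma^{e+\kappa}\Pi G\alpha$.

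By \eqref{eq:smith}, $w=\lambda A-(\pi E/\delta)G$. Hence $\Lambda^0A-\Pi G$ is regular at $\rho$. It has no other finite pole, so it is a polynomial.

A nonzero entry of $\Lambda^0$ is a polynomial in $1/\sigma$ without constant term. Its leading coefficient is positive, because $\lambda\ge0$ and $\sigma>0$ just left of $\rho$. The $k$-th Taylor coefficient of $\sigma^{-j}$ is $\binom{k+j-1}{j-1}\rho^{-k}$. So the $k$-th coefficient of that entry is $\rho^{-k}$ times a polynomial in $k$ with positive leading coefficient. Since $\rho\le1$, there is $k_0$ from which on the coefficients of all nonzero entries are positive and nondecreasing.

Define $\Lambda[k]\Let\Lambda^0[\max\{k,k_0\}]$ for $k\ge0$. Then $\Lambda-\Lambda^0$ is a polynomial, and $(1-z)\Lambda$ has nonnegative coefficients. The row $W\Let\Lambda A-\Pi G$ is a polynomial, and every attack satisfies
\begin{equation}\label{eq:id}
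\Lambda A\alpha=\sigma^{-(e+\kappa)}\,r+W\alpha .
\end{equation}

\subsubsection*{The lower bound}
Put $s_k=\binom{k+e-1}{e-1}\rho^{-k}$ and $S_T=\sum_{k<T}s_k$. Then $S_T\asymp T^{e-1}\rho^{-T}$ if $\rho<1$, and $S_T\asymp T^e$ if $\rho=1$. In both cases $S_T\asymp T^{p-1}\rho^{-T}$.

The pole of $\lambda b=\psi$ has order exactly $e$, so $\Lambda[k]b/s_k$ has a positive limit. Every $\Lambda[k]b$ is positive. Hence there is $c_0>0$ with $\Lambda[k]b\ge c_0s_k$ for all $k\ge0$.

Let $\alpha$ be disruptive, or merely have all its running means in $\A$. Then $A\alpha/(1-z)\ge b/(1-z)^2$ coefficientwise. Multiplying by $(1-z)\Lambda$ gives $\Lambda A\alpha\ge\Lambda b/(1-z)$ coefficientwise. So the coefficient of $z^{T-1}$ on the left of \eqref{eq:id} is at least $c_0S_T$.

Take $\theta=0$, or take $\theta=c_0/2$ if $\kappa=0$. Suppose that $|r[k]|\le\theta$ and $\|\alpha[k]\|_\infty\le R$ for $k<T$. In either case, the coefficient of $z^{T-1}$ on the right of \eqref{eq:id} is at most $\theta S_T+R\sum_j\|W[j]\|_1$. Therefore
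\[
R\sum_j\|W[j]\|_1\ \ge\ \tfrac12\,c_0S_T ,
\]
which proves (iii). The last assertion of the theorem follows from (i), (ii) and Lemma~\ref{lem:crit}. \qed

\subsection{Proof of Theorem~\ref{thm:np}}\label{app:np}
Let $\Gamma=AK$. By Theorem~\ref{thm:main} and Gordan's theorem \cite{Sch}, $M$ is unbounded if and only if
\begin{equation}\label{eq:gordan}
\lambda\Gamma(z)=0\quad\text{for some }z\in[0,1]\text{ and some }\lambda\ge0,\ \lambda\ne0 .
\end{equation}

\subsubsection*{Algorithms}
Smith forms over $\mathbb Q[z]$ and their multipliers are computable in polynomial time \cite{Vil}, and hence so are $B$, $K$ and $\Gamma$. For a fixed $z$ in \eqref{eq:gordan}, choose $\lambda$ with minimal support $\mathcal I$. The rows of $\Gamma(z)$ in $\mathcal I$ then have rank $|\mathcal I|-1$. So $|\mathcal I|\le\min\{n_b,n_\alpha+1\}$, and $\lambda_{\mathcal I}$ is proportional to the vector of signed maximal minors of an $|\mathcal I|\times(|\mathcal I|-1)$ submatrix.

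A certificate consists of the rows and columns of this submatrix and an overall sign. It determines a polynomial row $\lambda_{\mathcal I}(z)$, and we check whether $\lambda_{\mathcal I}(z)>0$ and $\lambda_{\mathcal I}(z)\Gamma_{\mathcal I}(z)=0$ for some $z\in[0,1]$. Univariate sign conditions can be decided in polynomial time \cite{BPR}, so the problem is in NP. If $n_b$ or $n_\alpha$ is fixed, there are only polynomially many certificates.

\subsubsection*{Hardness}
We reduce from the NP-complete problem of solving an integer system $\Phi x=\varphi$ with $x\in\{0,1\}^n$. The use of geometric weights and linearized products to force integrality follows Matsui \cite{Mat}. For a real parameter $z$, consider the following linear system in $x_i$ and $y_{ij}$, where $1\le i,j\le n$:
\begin{gather*}
\Phi x=\varphi,\qquad y_{jj}=x_j,\qquad \max\{0,x_i+x_j-1\}\le y_{ij}\le\min\{x_i,x_j\},\\
\textstyle\sum_i2^{-i}x_i=z,\qquad \sum_i2^{-i}y_{ij}=zx_j .
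\end{gather*}
A binary solution of $\Phi x=\varphi$ solves it, with $y_{ij}=x_ix_j$ and some $z\in[0,1)$.

Conversely, take any solution. The constraints with $i=j$ give $x\in[0,1]^n$. Put
\[
c_{ij}\Let y_{ij}-x_ix_j=(1-x_j)y_{ij}-x_j(x_i-y_{ij}).
\]
Both products on the right lie in $[0,c_{jj}]$, where $c_{jj}=x_j(1-x_j)$. So $|c_{ij}|\le c_{jj}$, and likewise $|c_{ij}|\le c_{ii}$. The last two equations give $\sum_i2^{-i}c_{ij}=0$. Suppose that $j$ is the least index with $c_{jj}>0$. Then the terms with $i<j$ vanish, and those with $i>j$ sum to less than $2^{-j}c_{jj}$ in magnitude. This is a contradiction, so $x$ is binary.

Now add slack variables and homogenize with a variable $t\ge0$. The system becomes $\lambda(\Gamma^0+z\Gamma^1)=0$, $\lambda\ge0$, where $\lambda$ collects all the variables. If $t=0$, the constraints with $i=j$ give $x=0$, and then $\lambda=0$. So a nonzero solution exists exactly when the original system is solvable.

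Realize $G=[-zI\ \ I]$ by Remark~\ref{rem:pencil}, and put $A=[\Gamma^0\ \ \Gamma^1]$ and $b=\mathbf 1$. We may take $K=[I\ \ zI]^\top$, so $\Gamma=\Gamma^0+z\Gamma^1$. Thus \eqref{eq:gordan} holds if and only if $\Phi x=\varphi$ has a binary solution. Finally, the system has no solution at $z=1$, so $\psi(1)<\infty$ and $\A\ne\emptyset$. \qed

\subsection{Proof of Theorem~\ref{thm:sign}}\label{app:sign}
Clearly (b) implies (a). If (a) holds, take for each $T$ a disruptive $T$-hidden attack whose first $T$ samples have norm at most $1+\sup M$. A subsequence converges at every sample. The limit is bounded and disruptive, and Lemma~\ref{lem:hidden} shows that it satisfies $G\alpha=0$. This gives (b).

Let $\alpha$ be as in (b), and let $Z$ be the set of $i$ for which $A_i\alpha$ is the zero signal. Then $b_i=0$ on $Z$, and $\alpha=K_Zw$ with $w=Q_Z\alpha$ bounded. For $z\in(0,1)$ put $u=c(1-z)w(z)$, which is bounded uniformly in $z$. For $i\notin Z$, the series $A_i\alpha$ is nonzero and has coefficients at least $b_i\ge0$. So the number
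\[
A_iK_Z(z)u=c(1-z)A_i\alpha(z)
\]
is positive and at least $cb_i$. For $z\ge\frac12$ it is also at least $c(1-z)A_i\alpha(\frac12)$. Thus \eqref{eq:sign} holds for large $c$, which gives (c).

Assume (c). Lemma~\ref{lem:germ} gives rational solutions of \eqref{eq:sign} just right of $0$ and just left of $1$. They are bounded, and hence regular at the respective endpoints. Apply Lemma~\ref{lem:glue} with $\rho=1$ to these solutions and the rows $A_iK_Z$, $i\notin Z$. By \eqref{eq:sign}, all $e_i\le1$, and $o_i=e_i=0$ whenever $b_i>0$.

The attack $\alpha=cK_Zv/(1-z)$ is bounded and $\infty$-hidden. It has $A_i\alpha=0$ for $i\in Z$. For $i\notin Z$, the series $A_i\alpha=cz^{o_i}(1-z)^{e_i-1}h_i$ has nonnegative coefficients, and they are all at least $c\,h_i(0)$ if $b_i>0$. For large $c$ this gives (b).

For each of the finitely many sets $Z$, condition (c) is a first-order sentence over the reals with computable rational coefficients. It is therefore decidable \cite{BPR}. \qed

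\subsection{Proof of Proposition~\ref{prop:irr}}\label{app:irr}
By Remark~\ref{rem:pencil}, there is a rational plant for which $G\alpha=0$ reads
\[
(1-2z)\alpha_4=\alpha_1-\alpha_2,\qquad(1-6z)\alpha_5=\alpha_2-\alpha_3,\qquad(1-z)\alpha_6=\alpha_3,\qquad(1-z)\alpha_7=\alpha_6 .
\]

For the upper bound, let $t=\lceil\log_6T\rceil$. Take the series $\alpha_1=1/(1-z)$, $\alpha_2=2^{t+1}z^t$ and $\alpha_3=2\cdot3^{-t}$, and solve for the other four. For $k<t$ we get $\alpha_4[k]=2^{k+1}-1$ and $\alpha_5[k]=-2\cdot3^{-t}6^k$. For $k\ge t$ we get $\alpha_4[k]=-1$ and $\alpha_5[k]=0$. Also $\alpha_6[k]=2\cdot3^{-t}$ and $\alpha_7[k]=2(k+1)3^{-t}$. For $k<T\le6^t$, all entries have magnitude at most $2^{t+1}\le4T^{\log_62}$.

For the lower bound, let $\alpha$ be disruptive and $T$-hidden, with $\|\alpha[k]\|_\infty\le R$ for $k<T$. By Lemma~\ref{lem:hidden}, the four equations hold for $k<T$. Put $h=\lceil T/2\rceil$ and $\Sigma_i(x)=\sum_{k<h}\alpha_i[k]x^k$, and note that $2^{1-h}\le2/T$. The last two equations give
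\[
R\ge\alpha_7[T-1]=\sum_{k<T}(T-k)\alpha_3[k]\ge\tfrac T2\,\Sigma_3(\tfrac16).
\]
Summing the second equation with weights $6^{-k}$ and the first with weights $2^{-k}$ over $k<h$, we obtain
\[
\Sigma_2(\tfrac16)\le\Sigma_3(\tfrac16)+6^{1-h}R\le\frac{4R}T,\qquad
\Sigma_2(\tfrac12)\ge\Sigma_1(\tfrac12)-2^{1-h}R\ge1-\frac{2R}T .
\]
Now let $t=\lfloor\log_6T\rfloor$. Since $0\le\alpha_2[k]\le R$, splitting the sum after $k=t$ gives $\Sigma_2(\frac12)\le3^t\,\Sigma_2(\frac16)+2^{-t}R$. Combining these bounds with $T\ge6^t$ yields $1\le7\cdot2^{-t}R$. Hence $R\ge T^{\log_62}/14$. \qed

%===============================================================================
\end{document}
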